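# THE SIZE OF THE SET OF SHARP NONDOMINATED VALUES IN VECTOR OPTIMIZATION WITH VARIABLE ORDERING STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a locally Lipschitz objective from a separable Banach space into $\mathbb R^m$, an arbitrary constraint set, and variable ordering cones of codimension at most $c$, where $1\le c\le m-1$. We prove that the largest possible Hausdorff dimension of the set of values taken at sharp nondominated points of order $p\ge1$ is
$$\min\{m,\ m+c-(c+1)/p\},$$
whereas for a fixed cone it is $m-1/p$. For ordering maps that are locally Hölder with exponent $\theta\in(0,1]$, the maximum jumps from the second value to the first exactly at $p=1+\theta$. In particular, the quadratically sharp values of a bi-objective problem with a Lipschitz ordering map can have dimension two. For cones of codimension at most one, the sharp values of every finite order nevertheless have Lebesgue measure zero.

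**Keywords:** vector optimization · variable ordering structure · sharp efficiency · Hausdorff dimension · Nikodym sets

**Mathematics Subject Classification (2020):** 90C29 · 49J53 · 28A78

## 1 Introduction

In a vector problem with variable ordering structure, each alternative carries its own cone of preferences (see [8]). In the model of Durea, Strugariu and Tammer [7], this cone depends on the decision variable. For that model, Florea [10] introduced $\psi$-sharp nondominated points, which extend the strict minimizers of [11], as well as robust efficient points, and she derived coderivative conditions for both notions.

Such conditions concern one solution at a time. Here we ask how large the set of all sharp nondominated values can be. For $m$ criteria and cones with nonempty interior, an efficient frontier has dimension at most $m-1$ (see [6] for precise measure estimates with a fixed cone). The setting of [10] also admits cones with empty interior, such as the rays of [10, Example 2.6]. For such cones, we show that the answer depends on the growth function $\psi$ and on the way in which the cones vary.

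We take a single-valued locally Lipschitz objective on a separable Banach space, $\psi(t)=|t|^p$ with $p\ge1$, and cones of codimension at most $c\in\{1,\dots,m-1\}$. The largest possible dimension turns out to be
$$D(m,c,p):=\min\Big\{m,\ m+c-\frac{c+1}{p}\Big\}.$$
A fixed cone allows only $m-1/p$, which is always less than $m$. Variable cones allow full dimension as soon as $p\ge 1+1/c$. We also find the maximum in each Hölder class of ordering maps. For $c=1$, we prove that the sharp values of finite order have measure zero.

Geometrically, sharpness says that a straight cusp of length $t$ and width comparable to $t^p$ starts at each value and misses the others. We know of no earlier determination of the size of such sets when the direction varies. The closest works are the following.

For a fixed direction in the plane, the exponent $2-1/p$ is the classical one for Hölder graphs [2]. With lines in place of cusps, Nikodym [16] constructed sets of positive area, and Dąbrowski, Goering and Orponen [5] bounded the dimension of sets whose points are accessible by many lines. The finite analogue, with a single scale of separation, is the minimal distance problem for point–line pairs. Its planar exponent was determined by Cohen, Pohoata and Zakharov [3] (upper bound) and Pohoata [17] (lower bound).

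Our construction borrows two ideas. The first, from [12] and [17], is to separate points from lines by means of a quadratic expression, which in [17] is positive definite. The second is Behrend's use of small digits in a large base [1]. The new ingredient is a placement of the digits for which the separation is unaffected by all later digits of both the point and the slope. This permits an iteration over all scales with arbitrarily small loss in the exponent. The proof that the measure is zero uses an $L^2$ argument in the manner of Kaufman [13] and Córdoba [4], averaged over the scales.

Section 2 fixes the notions, and Section 3 reduces the question to a geometric inequality. Section 4 gives the upper bounds, and Section 5 shows that they are attained. The last section collects some consequences and the questions that we leave open.

## 2 Sharp nondominated values

In all that follows, $X$ is a separable real Banach space, $S\subset X$ is nonempty, $m\ge2$, and $f:X\to\mathbb R^m$ is locally Lipschitz. The values of the ordering map $K:X\rightrightarrows\mathbb R^m$ are closed convex pointed cones different from $\{0\}$. The codimension of a cone is that of its linear span.

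We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, $d(\cdot,A)$ for the distance to a set $A$, $\dim$ for the Hausdorff dimension and $\mathcal L^k$ for the Lebesgue measure in $\mathbb R^k$. The problem under study is
$$(P_S)\qquad \text{minimize } f(x)\ \text{ subject to } x\in S.$$
For $y\in f(S)$ we put $W_y:=\{x\in S\mid f(x)=y\}$. The next definition is [10, Definitions 2.1 and 2.4], written for the restriction of $f$ to $S$.

**Definition 2.1** *Let $\bar x\in S$ and $\bar y=f(\bar x)$.*

*(i) Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing on $[0,\infty)$ and vanish exactly at $0$. The point $\bar x$ is weak $\psi$-sharp local nondominated if there are $\alpha>0$ and a neighborhood $U$ of $\bar x$ such that*
$$d(\bar y-f(x),K(x))\ge\alpha\,\psi(d(x,W_{\bar y}))\qquad\text{for all }x\in U\cap S.$$
*The word "weak" is omitted when $W_{\bar y}=\{\bar x\}$.*

*(ii) The point $\bar x$ is local robust efficient if it has a neighborhood $U$ such that $\bar y-f(x)\notin K(z)\setminus\{0\}$ for all $x\in U\cap S$ and $z\in U$.*

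For $p\ge1$, we denote by $\Sigma_p$ the set of values of $f$ at the weak $\psi$-sharp local nondominated points, with $\psi(t)=|t|^p$. Our examples have injective objectives, so the results are the same with or without the word "weak".

**Definition 2.2** *Let $\theta\in(0,1]$. The map $K$ is locally $\theta$-Hölder if every point of $X$ has a neighborhood $U$ on which, for some $L>0$,*
$$d(v,K(x'))\le L\|x-x'\|^\theta|v|\qquad\text{for all }x,x'\in U,\ v\in K(x).\tag{2.1}$$

By homogeneity, the case $\theta=1$ means that $K$ is Lipschitz-like around every point $(x,0)$. This is the sufficient condition for alliedness given in [10, Remark 4.2].

## 3 Tools from geometric measure theory

We use the following standard facts (see [9]).

- The Hausdorff dimension is countably stable and invariant under affine isomorphisms, and $\dim(E\times[0,1]^k)=\dim E+k$.
- If, along a sequence $\delta\to0$, the set $E$ is covered by $\delta^{-s-o(1)}$ sets of diameter $O(\delta)$, then $\dim E\le s$.
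- If $E$ carries a Borel probability measure that gives mass $O(r^s)$ to the balls of radius $r$, then $\dim E\ge s$.

For an integer $L\ge1$, let $A_L$ be the set of all $\bar x\in S$ such that, with $\bar y=f(\bar x)$, every $x\in S\cap B(\bar x,1/L)$ satisfies
$$d(\bar y-f(x),K(x))\ge L^{-1}d(x,W_{\bar y})^p,\qquad |\bar y-f(x)|\le L\,d(x,W_{\bar y}).\tag{3.1}$$
Each weak sharp point of order $p$ belongs to $A_L$ for all large $L$. The first inequality is the definition. For the second, only points within $2\|x-\bar x\|$ of $\bar x$ matter in computing $d(x,W_{\bar y})$, and $f$ is Lipschitz near $\bar x$.

**Lemma 3.1** *Suppose that all the cones $K(x)$ have codimension at most $c\in\{1,\dots,m-1\}$. Then $\Sigma_p$ is covered by countably many bounded sets $E$ with the following property. There are linear coordinates $y=(t,z,u)\in\mathbb R\times\mathbb R^c\times\mathbb R^{m-1-c}$, a number $\alpha\in(0,1]$ and a function $b:E\to[0,1]^c$ such that*
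$$|z'-z-(t'-t)b(y)|+|u'-u|\ge\alpha(t'-t)^p\tag{3.2}$$
*for all $y=(t,z,u)$ and $y'=(t',z',u')$ in $E$ with $t'\ge t$. If $K$ is constant, then $b$ can be taken constant.*

**Proof.** By separability, each $A_L$ is a countable union of sets $A$ of diameter less than $1/L$. By (3.1), the set $f(A)$ is bounded and
$$d(f(x')-f(x),K(x))\ge L^{-1-p}|f(x')-f(x)|^p\qquad(x,x'\in A).\tag{3.3}$$

Given a cone $Q=K(x)$, choose $c$ distinct standard basis vectors $e_1,\dots,e_c$ whose span $V$ satisfies $\operatorname{span}Q+V=\mathbb R^m$. The convex set $Q+V$ has nonempty interior, so it contains a rational vector $e_0\notin V$. Thus $e_0+\sum b_le_l\in Q$ for some $b\in\mathbb R^c$. By adding an integer combination of the $e_l$ to $e_0$, we obtain $b\in[0,1]^c$. Complete $e_0,\dots,e_c$ to a rational basis of $\mathbb R^m$.

There are countably many rational bases. After a further splitting, we may therefore assume that the basis is the same for all $x\in A$. In the corresponding coordinates, $(1,b(x),0)\in K(x)$. Put $E=f(A)$, and define $b$ on $E$ by choosing one preimage in $A$ for each value. Then (3.2) follows from (3.3) and the equivalence of norms. For constant $K$, we make the same choices at every point. $\square$

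## 4 Upper bounds for the set of sharp nondominated values

Part (i) of the first result requires no regularity of $K$.

**Theorem 4.1** *Let $p\ge1$.*

*(i) If all the cones $K(x)$ have codimension at most $c\in\{1,\dots,m-1\}$, then $\dim\Sigma_p\le D(m,c,p)$.*

*(ii) If $K$ is constant, then $\dim\Sigma_p\le m-1/p$.*

*(iii) If $K$ is locally $\theta$-Hölder and $p<1+\theta$, then $\dim\Sigma_p\le m-1/p$.*

**Proof.** (i) Let $E$ be one of the sets of Lemma 3.1. Take a small $\tau>0$ and put $\delta=\alpha\tau^p/5$. Divide $[0,1]^c$ into $O(\tau^{-c(p-1)})$ sets of diameter at most $\alpha\tau^{p-1}/2$. Fix one of them, and a point $b_0$ in it. Split the points of $E$ whose slope $b(y)$ lies in this set into $O(\delta^{1-m})$ classes, so that $z-tb_0$ and $u$ each vary by at most $\delta$ on a class.

Suppose that two points of one class satisfy $s:=t'-t\ge\tau$. Then (3.2) gives
$$\alpha s^p\le2\delta+\tfrac12\alpha\tau^{p-1}s\le2\delta+\tfrac12\alpha s^p.$$
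Hence $\alpha s^p\le4\delta<\alpha\tau^p$, a contradiction. So each class lies within $O(\delta)$ of a segment of length $O(\tau)$, and it is covered by $O(\tau/\delta)$ sets of diameter $O(\delta)$. The total number of these sets is
$$O\big(\tau^{1-c(p-1)}\delta^{-m}\big)=O\big(\delta^{-(m+c-(c+1)/p)}\big).$$

(ii) Apply the same argument with $c=m-1$. There is only one slope, so the total is $O(\tau\delta^{-m})=O(\delta^{-(m-1/p)})$.

(iii) Fix $L$, and let $A$ be the set of those $\bar x\in A_L$ for which (2.1) holds with the constant $L$ on $B(\bar x,1/L)$. It suffices to estimate $\dim f(A)$.

Choose $\gamma\in(1,(1+\theta)/p)$, and put $r_{k+1}=r_k^\gamma$ and $\delta_k=r_k^p/(4L)$. We take $r_0>0$ so small that
$$\sum_{k\ge0}r_k<\frac1{2L},\qquad 4L^2r_k^{1+\theta}\le\delta_{k+1}\quad(k\ge0).$$
By separability, we may assume that $A\subset B(x_*,r_0)$ for some $x_*\in A$. Then (2.1) holds on $B(x_*,1/(2L))$, and (3.1) holds for all $\bar y\in f(A)$ and all $x\in S$ in this ball.

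Let $P_v$ denote the orthogonal projection onto $v^\perp$. We call $Z\subset f(A)$ a *$k$-cell* if there are $x\in S$ with $\|x-x_*\|\le\sum_{i<k}r_i$ and a unit vector $v\in K(x)$ such that
$$d(x,W_y)<r_k\quad(y\in Z),\qquad \operatorname{diam}P_vZ\le2\delta_k.$$
By (3.1), a $k$-cell has diameter at most $2Lr_k$. The set $f(A)$ is a finite union of $0$-cells.

Split a $k$-cell $Z$ into at most $C(\delta_k/\delta_{k+1})^{m-1}$ nonempty sets $Z'$ with $\operatorname{diam}P_vZ'\le\delta_{k+1}$, where $C$ depends only on $m$. We claim that each $Z'$ is a $(k+1)$-cell.

Choose $y_1\in Z'$ with $\langle y-y_1,v\rangle\ge-\delta_{k+1}$ for all $y\in Z'$. Then choose $x_1\in W_{y_1}$ with $\|x_1-x\|<r_k$. By (2.1), there is a unit vector $v_1\in K(x_1)$ with $|v_1-v|\le2Lr_k^\theta$. For $y\in Z'$ and $\sigma=\max\{0,\langle y-y_1,v\rangle\}$, we have
$$d(y-f(x_1),K(x_1))\le|y-y_1-\sigma v_1|\le2\delta_{k+1}+4L^2r_k^{1+\theta}<r_{k+1}^p/L.$$
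Thus $d(x_1,W_y)<r_{k+1}$ by (3.1). Moreover, for $y,y'\in Z'$,
$$|P_{v_1}(y-y')|\le|y-y'-\langle y-y',v\rangle v_1|\le\delta_{k+1}+4L^2r_k^{1+\theta}\le2\delta_{k+1}.$$
This proves the claim.

Consequently, $f(A)$ is a union of $O(C^k\delta_k^{1-m})$ $k$-cells. Each of them is covered by $O(r_k/\delta_k)=O(\delta_k^{1/p-1})$ sets of diameter $O(\delta_k)$. Since $r_k=r_0^{\gamma^k}$, we have $C^k=\delta_k^{-o(1)}$, and the bound follows. $\square$

For $c=1$ and $p\ge2$, part (i) gives no information. The next theorem applies to every finite order.

**Theorem 4.2** *If all the cones $K(x)$ have codimension at most one, then $\mathcal L^m(\Sigma_p)=0$ for every $p\ge1$. In particular, this holds for every ordering map when $m=2$.*

**Proof.** Let $E$ be one of the sets of Lemma 3.1, with $c=1$. Replace $E$ by its closure, and $b(y)$ by the least $\beta$ such that $(y,\beta)$ belongs to the closure of the graph of $b$. Now $E$ is compact, $b$ is lower semicontinuous, and (3.2) still holds. By Fubini's theorem, it suffices to treat each section $u=\text{const}$. We may thus assume that $E\subset\mathbb R^2$, with the coordinates $(t,z)$.

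Suppose that $\mathcal L^2(E)>0$. Since $E$ is compact,
$$G(\tau):=\mathcal L^2\{y\mid 0<d(y,E)\le3\tau\}\to0\qquad\text{as }\tau\downarrow0.$$
Take a small $\tau_0>0$ and put $\delta=\alpha\tau_0^p/2$. Let $E_t=\{z\mid(t,z)\in E\}$, and for $\tau\in[\tau_0,1]$ define
$$\rho_\tau(t,\zeta):=\frac1{2\delta}\,\mathcal L^1\{z\in E_t\mid |z+\tau b(t,z)-\zeta|\le\delta\}.$$
The integral of $\rho_\tau$ is $\mathcal L^2(E)$. If $\rho_\tau(t,\zeta)>0$, then the point $(t+\tau,\zeta)$ lies within $3\tau$ of $E$, and by (3.2) it does not belong to $E$. The Cauchy–Schwarz inequality therefore gives $\|\rho_\tau\|_2^2\ge\mathcal L^2(E)^2/G(\tau)$. As $G$ does not depend on $\tau_0$, it follows that
$$\frac1{\ln(1/\tau_0)}\int_{\tau_0}^1\|\rho_\tau\|_2^2\,\frac{d\tau}\tau\to\infty\qquad\text{as }\tau_0\downarrow0.\tag{4.1}$$

On the other hand, expanding the square shows that $2\delta\|\rho_\tau\|_2^2$ is at most the measure of the set of triples $(t,z,z')$, with $z,z'\in E_t$, such that
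$$|z-z'+\tau(b(t,z)-b(t,z'))|\le2\delta.\tag{4.2}$$
Fix a triple and put $\sigma=|z-z'|$. If $\sigma\ge4\delta$, then the numbers $\tau>0$ satisfying (4.2) form a set of $d\tau/\tau$-measure at most
$$\ln\frac{\sigma+2\delta}{\sigma-2\delta}\le\frac{8\delta}\sigma.$$
If $\sigma<4\delta$, we use the trivial bound $\ln(1/\tau_0)$. Integrating in $z'$, and then in $(t,z)$, we obtain
$$\int_{\tau_0}^1\|\rho_\tau\|_2^2\,\frac{d\tau}\tau\le\mathcal L^2(E)\Big(4\ln\frac1{\tau_0}+8\ln\frac{\operatorname{diam}E}{4\delta}\Big)=O\Big(\ln\frac1{\tau_0}\Big).$$
This contradicts (4.1). $\square$

For two criteria and a lower semicontinuous ordering map, robustness restores the bound that holds for a fixed cone.

**Corollary 4.3** *Let $m=2$, and let $K$ be lower semicontinuous on $X$. Then the values of $f$ at the points that are both local robust efficient and weak sharp of order $p\geq1$ form a set of dimension at most $2-1/p$.*

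**Proof.** By separability, it suffices to fix an open ball $B$ and consider the points of $B$ that are robust with the neighborhood $B$. The set of unit vectors of $K(z)$ is nonempty, connected and lower semicontinuous in $z$. Hence the union of these sets over $z\in B$ is connected.

If this union is a single point, then $K$ is constant on $B$, and Theorem 4.1 (ii) applies. Otherwise it contains an arc, and no two of the values considered differ by a vector with direction in this arc. These values then lie on a Lipschitz curve, which has dimension $1\le2-1/p$. $\square$

## 5 Problems with large sets of sharp nondominated values

We now construct large sets that satisfy (3.2). The slope is obtained by moving digits of $t$ to new positions. A few digits of $z$ are then prescribed, so that a sum of squares appears in $z'-z-(t'-t)b(t)$ whenever $t\ne t'$.

Fix an integer $R\ge3$, and put
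$$N=R^3+R^2,\qquad g=2N,\qquad q=g^{2R},\qquad \Omega=\{0,g,2g,\dots\}\cap[0,q/g).$$
The set of digits $\Omega$ has $q^{1-1/R}$ elements. We repeatedly use the estimate
$$0\le\sum_{j>k}a_jq^{-j}\le\frac2g\,q^{-k}\le q^{-k}\qquad(a_j\in\Omega).\tag{5.1}$$
It shows that two numbers with digits in $\Omega$ which first differ at position $k$ are at distance at least $(g-1)q^{-k}$.

Let $I=\{R,\dots,R^2\}\times\{1,\dots,R-1\}$. For $i=(n_i,r_i)\in I$, define two positions, symmetric about $Rn_i$:
$$\lambda(i)=Rn_i-(R-1)r_i,\qquad\mu(i)=Rn_i+(R-1)r_i.$$
Both maps take values in $\{1,\dots,N\}$, and reduction modulo $R$ shows that they are injective. Notice that $\#I/N\to1$ as $R\to\infty$. For $a\in\Omega^I$ and $R\le n\le R^2$, put
$$\xi_n(a)=\sum_{n_i\ge n}a_iq^{-\lambda(i)},\qquad\beta_n(a)=\sum_{n_i\ge n}a_iq^{-\mu(i)}.$$

In the next lemma, $\gamma$ and $\sigma$ stand for the later digits of the slope and of $t'-t$.

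**Lemma 5.1** *For each $n\in\{R,\dots,R^2\}$ there is a function $\varphi_n:\Omega^I\to\mathbb R$ with the following property. If $a_i\ne a_i'$ for some $i$ with $n_i=n$, and $|\gamma|,|\sigma|\le q^{-N}$, then the number*
$$\varphi_n(a')-\varphi_n(a)-q^{2Rn}\big(\beta_n(a)+\gamma\big)\big(\xi_n(a')-\xi_n(a)+\sigma\big)\tag{5.2}$$
*is at distance at least $3$ from $q^2\mathbb Z$.*

**Proof.** In this proof, all indices satisfy $n_i,n_j\ge n$. With $\Delta=a'-a$, we have
$$q^{2Rn}\beta_n(a)\big(\xi_n(a')-\xi_n(a)\big)=\sum_{i,j}a_i\Delta_jq^{-e(i,j)},$$
where
$$e(i,j)=R(n_i+n_j-2n)+(R-1)(r_i-r_j).$$
Suppose that $e=e(i,j)\in\{-1,0,1\}$. Then $e+r_i-r_j$ is a multiple of $R$ of absolute value at most $R-1$, so it is zero. Hence
$$r_j-r_i=e,\qquad n_i+n_j-2n=e.$$
It follows that the value $e=-1$ never occurs, and that $e=0$ exactly when $i=j$ and $n_i=n$. If $e=1$, then exactly one of $n_i,n_j$ equals $n$. Let $P$ consist of the pairs with $e=1$ and $n_i=n$, and let $P'$ consist of those with $e=1$ and $n_j=n$. Define
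$$\varphi_n(a)=\frac12\sum_{n_i=n}a_i^2+\frac1q\sum_{(i,j)\in P}a_ia_j.$$

The terms with $e\le-2$ belong to $q^2\mathbb Z$. Thus, for $\gamma=\sigma=0$, the number (5.2) is congruent modulo $q^2$ to
$$T=\frac12\sum_{n_i=n}\Delta_i^2+\frac1q\sum_P\Delta_ia_j'-\frac1q\sum_{P'}a_i\Delta_j-\sum_{e(i,j)\ge2}a_i\Delta_jq^{-e(i,j)}.$$
Let $H=\max_{n_i=n}|\Delta_i|$, so that $g\le H\le q/g$. The last three sums together have at most $N^2$ terms. Each term has absolute value at most $H/g\le H^2/(4N^2)$. Therefore
$$N^2\le H^2/4\le T\le NH^2\le q^2/(4N),$$
and so $d(T,q^2\mathbb Z)\ge N^2$.

Finally, (5.1) gives $0\le\beta_n\le q^{-Rn}$ and $0\le\xi_n\le q^{R^2-Rn}$. Since $Rn+R^2\le N$, the presence of $\gamma$ and $\sigma$ changes (5.2) by at most
$$q^{Rn-N}+q^{Rn+R^2-N}+q^{2Rn-2N}\le3.$$
As $N^2\ge6$, the lemma follows. $\square$

**Proposition 5.2** *Let $c\ge1$ be an integer, $p>1$ and $\varepsilon>0$. There are compact sets $A\subset[0,1]$ and $E\subset A\times[0,1]^c$, a function $b:A\to[0,1]^c$ and constants $\alpha,C>0$ such that $\dim E\ge D(c+1,c,p)-\varepsilon$ and*
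$$|b(t')-b(t)|\le C|t'-t|^{p-1}\qquad(t,t'\in A),\tag{5.3}$$
$$|z'-z-(t'-t)b(t)|\ge\alpha|t'-t|^p\qquad((t,z),(t',z')\in E).\tag{5.4}$$

**Proof.** We keep the notation above, with $R$ to be chosen at the end. Put
$$M=\max\{cN,\lceil N/(p-1)\rceil\},\qquad k_h=\lfloor(p-1)hM\rfloor\quad(h\ge0).$$
Then $k_{h+1}-k_h\ge N$ and $hM+k_h=\lfloor phM\rfloor$. Intervals of positions below are intervals of integers.

*Step 1: the set $A$ and the slope.* Divide the $h$-th period $(hM,(h+1)M]$ into the blocks
$$(s_{h,l},s_{h,l}+N],\qquad s_{h,l}=hM+(l-1)N,\quad 1\le l\le c,$$
followed by the final block $(hM+cN,(h+1)M]$, which may be empty. A position is *active* if it lies in a final block or has the form $s_{h,l}+\lambda(i)$ with $i\in I$.

Let $A$ be the compact set of all $t=\sum_{j\ge1}t_jq^{-j}$ with $t_j\in\Omega$ at the active positions and $t_j=0$ elsewhere. Write $a^{h,l}(t)=(t_{s_{h,l}+\lambda(i)})_{i\in I}$, and define
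$$b_l(t)=\sum_{h\ge0}\ \sum_{i\in I}a_i^{h,l}(t)\,q^{-k_h-\mu(i)}\qquad(1\le l\le c).\tag{5.5}$$
The positions $k_h+\mu(i)$ are pairwise distinct. If $t$ and $t'$ first differ in the period $h$, then
$$q^{-(h+1)M}\le|t'-t|\le q^{-hM},\qquad|b_l(t')-b_l(t)|\le q^{-k_h}.\tag{5.6}$$
This proves (5.3).

*Step 2: the set $E$.* A *rule* consists of a coordinate $l$, an interval of positions $(\kappa',\kappa]$ and a Borel function $\Phi:A\to\mathbb R$. It requires that, for $\kappa'<j\le\kappa$, the $j$-th digit of $z_l$ in base $q$ be $\lfloor q^j\Phi(t)\rfloor\bmod q$. This implies
$$d\big(z_l-\Phi(t),q^{-\kappa'}\mathbb Z\big)\le q^{-\kappa}.$$
Hence, if $(t,z)$ and $(t',z')$ obey the rule and
$$d\big(\Phi(t')-\Phi(t)-(t'-t)b_l(t),\ q^{-\kappa'}\mathbb Z\big)\ge3q^{-\kappa},\tag{5.7}$$
then
$$|z_l'-z_l-(t'-t)b_l(t)|\ge q^{-\kappa}.\tag{5.8}$$

Let $B_{h,l,n}(t)$ be the part of the sum (5.5) that comes from the periods before $h$, together with the indices $i$ of the period $h$ for which $n_i<n$. For each $h\ge0$, we impose the following rules.

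(a) For $1\le l\le c$ and $R\le n\le R^2$, a rule on the coordinate $l$, with
$$\kappa=s_{h,l}+k_h+2Rn,\qquad\kappa'=\kappa-2,\qquad\Phi(t)=tB_{h,l,n}(t)+q^{-\kappa}\varphi_n(a^{h,l}(t)).$$

(b) If $M>cN$, a rule on the coordinate $1$, with
$$\kappa=(h+1)M+k_{h+1},\qquad\kappa'=hM+cN+k_{h+1},\qquad\Phi(t)=t\big(B_{h+1,1,R}(t)-q^{-k_{h+1}}\big).$$

The positions in (a) lie in $(hM+k_h,\ hM+k_h+(c+1)N]$, and those in (b) come after them. All of them lie in $(\lfloor phM\rfloor,\lfloor p(h+1)M\rfloor]$. Thus no digit is prescribed twice. The other digits of $z$ are free in $\{0,\dots,q-1\}$. Let $E$ be the closure of the set of points $(t,z)$ obtained in this way.

*Step 3: proof of (5.4).* Since $b$ is continuous, it suffices to consider two points that obey the rules and have $t\ne t'$. Let $h$ be the first period in which $t$ and $t'$ differ. We find a rule of this period for which (5.7) holds.

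Suppose first that the first difference lies in the block $(s_{h,l},s_{h,l}+N]$. Put $a=a^{h,l}(t)$ and $a'=a^{h,l}(t')$, and let $n$ be the least $n_i$ with $a_i\ne a_i'$. Then $B_{h,l,n}(t)=B_{h,l,n}(t')$. By (5.1),
$$t'-t=q^{-s_{h,l}}\big(\xi_n(a')-\xi_n(a)+\sigma\big),\qquad b_l(t)=B_{h,l,n}(t)+q^{-k_h}\big(\beta_n(a)+\gamma\big),$$
with $|\gamma|,|\sigma|\le q^{-N}$. For the corresponding rule (a), the number $\Phi(t')-\Phi(t)-(t'-t)b_l(t)$ is exactly $q^{-\kappa}$ times (5.2). So Lemma 5.1 gives (5.7).

Suppose now that the first difference lies in the final block. Then $B_{h+1,1,R}(t)=B_{h+1,1,R}(t')$, and $b_1(t)=B_{h+1,1,R}(t)+\gamma q^{-k_{h+1}}$ with $\gamma\in[0,1]$. For the rule (b),
$$\Phi(t')-\Phi(t)-(t'-t)b_1(t)=-(1+\gamma)q^{-k_{h+1}}(t'-t).$$
By (5.1), the absolute value of this number lies between $(g-1)q^{-\kappa}$ and $(4/g)q^{-\kappa'}$. Since $g\ge8$, we again obtain (5.7).

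In both cases $\kappa\le p(h+1)M$. Hence (5.8) and (5.6) give (5.4), with $\alpha=q^{-pM}$.

*Step 4: the dimension.* Choose the active digits of $t$ and the free digits of $z$ independently and uniformly in their respective ranges. This defines a Borel probability measure on $E$.

Each period has $M-c(N-\#I)$ active positions, and its rules prescribe at most $2cR^2+M-cN$ digits of $z$. The first $k$ positions of $t$ meet $k/M+O(1)$ periods, while the first $k$ positions of $z$ involve the rules of $k/(pM)+O(1)$ periods. Therefore the probability that the first $k$ digits of $t,z_1,\dots,z_c$ take given values is $O(q^{-kd_R})$, where
$$d_R=\Big(1-\frac1R\Big)\Big(1-\frac{c(N-\#I)}M\Big)+c-\frac{2cR^2+M-cN}{pM}.$$
A ball of radius $q^{-k}$ meets a bounded number of closed $q$-adic cubes of side $q^{-k}$. Thus $\dim E\ge d_R$.

As $R\to\infty$, we have $\#I/N\to1$, $R^2/M\to0$ and $cN/M\to\min\{1,c(p-1)\}$. Consequently,
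$$d_R\to c+1-\frac1p\max\{0,1-c(p-1)\}=D(c+1,c,p).$$
It remains to take $R$ large enough. $\square$

We can now show that all three bounds of Theorem 4.1 are attained.

**Theorem 5.3** *Let $1\le c\le m-1$ and $X=\mathbb R^m$, and let $f$ be the identity.*

*(i) For every $p>1$, there are a compact set $S$ and a locally $\min\{1,p-1\}$-Hölder ordering map $K$, with all cones of codimension $c$, such that $\dim\Sigma_p=D(m,c,p)$.*

*(ii) For every $p\ge1$, there are a compact set $S$ and a constant ordering cone of codimension $c$ such that $\dim\Sigma_p=m-1/p$.*

**Proof.** Write $y=(t,z,u)\in\mathbb R\times\mathbb R^c\times\mathbb R^{m-1-c}$. To a function $b:\mathbb R\to\mathbb R^c$ with $|b|\le1$, associate the cones
$$K(t,z,u)=\{(s,s\,b(t),v)\mid s\ge|v|\}.$$
They are closed, convex, pointed and of codimension $c$ (when $c=m-1$, the condition reads $s\ge0$). The map $K$ is $\theta$-Hölder if $b$ is.

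Let $E\subset\mathbb R\times\mathbb R^c$ be a bounded set that satisfies (5.4) with this function $b$. Take $y,y'\in E\times[0,1]^{m-1-c}$, put $\eta=d(y'-y,K(y))$, and let $(s,sb(t),v)$ be the point of $K(y)$ nearest to $y'-y$. Then
$$\alpha|t'-t|^p\le|z'-z-(t'-t)b(t)|\le2\eta,\qquad|y'-y|\le\eta+2s\le3\eta+2|t'-t|.$$
Since $\eta$ is bounded and $p\ge1$, there is $\alpha'>0$, independent of $y$ and $y'$, such that
$$d(y'-y,K(y))\ge\alpha'|y'-y|^p.\tag{5.9}$$

(i) Put $\theta=\min\{1,p-1\}$. For $j\ge1$, let $A_j,E_j,b^j$ be given by Proposition 5.2 with $\varepsilon=1/j$. The function $t\mapsto b^j(4^jt-1)$ is $\theta$-Hölder on the compact set $4^{-j}(1+A_j)$. Extend it to a $\theta$-Hölder function $\tilde b^j$ on $\mathbb R$ that vanishes outside the interval $(3\cdot4^{-j-1},3\cdot4^{-j})$. These intervals are pairwise disjoint.

Choose $\varepsilon_j\in(0,1]$ so that both the supremum norm and the Hölder constant of $\varepsilon_j\tilde b^j$ are at most $2^{-j}$. Then $b=\sum_j\varepsilon_j\tilde b^j$ is $\theta$-Hölder, and $|b|\le1$. With this slope, each set
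$$\tilde E_j=\{(4^{-j}(1+t),\,4^{-j}\varepsilon_jz)\mid(t,z)\in E_j\}$$
satisfies (5.4) for some positive constant. Put
$$S=\Big(\{0\}\cup\bigcup_{j\ge1}\tilde E_j\Big)\times[0,1]^{m-1-c}.$$
This set is compact, and each $S_j=\tilde E_j\times[0,1]^{m-1-c}$ is relatively open in it. By (5.9), we have $S_j\subset\Sigma_p$. Hence $\dim\Sigma_p\ge D(m,c,p)-1/j$ for all $j$, and Theorem 4.1 (i) gives equality.

(ii) For $p>1$, the Weierstrass function $w(\zeta)=\sum_{k\ge0}2^{-k/p}\cos(2\pi2^k\zeta)$ is Hölder with exponent $1/p$. Its graph over $[0,1]$ has dimension $2-1/p$, by [18]. For $p=1$, take $w=0$. The set $E=\{(w(z_1),z)\mid z\in[0,1]^c\}$ satisfies (5.4) with $b=0$. For $S=E\times[0,1]^{m-1-c}$, inequality (5.9) gives $\Sigma_p=S$, and $\dim S=m-1/p$. $\square$

Theorem 4.2 does not extend to arbitrary growth functions. This follows from Nikodym's theorem.

**Example 5.4** By [16] (see also [5]), there is a Borel subset of $[0,1]^2$ of measure one, each point of which lies on a line that contains no other point of the set. Take a compact subset $E$ of positive measure. The pairs $(y,v)$, with $y\in E$ and $|v|=1$, such that $y+sv\notin E$ for all $s>0$ form a $G_\delta$ set that projects onto $E$.

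The Jankov–von Neumann theorem [14, Theorem 18.1] gives a Lebesgue measurable selection $v(\cdot)$ of this set. By Lusin's theorem, there is a compact $S\subset E$ of positive measure on which $v$ is continuous and takes values in a short arc. Extend $v$ to a continuous unit field on $\mathbb R^2$. Put $K(y)=\mathbb R_+v(y)$, let $f$ be the identity, and define
$$\psi(t)=\min\big\{1,\ \inf\{d(y'-y,K(y))\mid y,y'\in S,\ |y'-y|\ge|t|\}\big\}.$$
By compactness, $\psi(t)>0$ for $t\ne0$. Every point of $S$ is $\psi$-sharp local nondominated, and $\mathcal L^2(S)>0$.

## 6 Final comments

Theorems 4.1 and 5.3 determine the maximum of $\dim\Sigma_p$ for arbitrary, Hölder and constant ordering maps. For $p=1$, all these maxima equal $m-1$. This covers the growth functions with $\nabla\psi(0)>0$ used in the optimality conditions of [10]. For two criteria, the maxima are as follows.

| Ordering map | $1\le p<2$ | $p\ge2$ |
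|---|---|---|
| constant | $2-1/p$ | $2-1/p$ |
| locally Lipschitz | $2-1/p$ | $2$ |
| continuous, or arbitrary | $3-2/p$ | $2$ |

In every case of the table, $\Sigma_p$ has area zero. In the examples of dimension two, Corollary 4.3 shows that the robust sharp values form a subset of strictly smaller dimension.

The choice of the slope in Proposition 5.2 matters. Kuca, Orponen and Sahlsten [15] proved that a compact planar set with no nonzero difference of the form $(s,s^2)$ has dimension at most $2-\varepsilon_0$, for an absolute $\varepsilon_0>0$. After the substitution $(t,z)\mapsto(t,t^2-z)$, this bound applies to every compact set that satisfies (5.4) with $b(t)=2t$. Proposition 5.2 shows that no such bound holds uniformly over Lipschitz slopes, even for $p=2$.

Our extremal problems use fractal constraint sets and cones with empty interior. We have not determined the maximal dimension for smooth ordering maps when $p\ge2$. We also do not know whether Theorem 4.2 remains true for $c\ge2$ and $p\ge1+1/c$, or exactly which growth functions allow positive measure in the plane.
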